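# Non-negative boundary correction with locally optimal risk when the variance is bounded by the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation and reflection estimator of Kheireddine, Sayah and Yahia (2015) uses unknown derivatives, and it is undefined when the regression function vanishes at the end point. We construct a non-negative estimator that has neither restriction. We assume that the mean is non-negative with known Hölder smoothness, that the conditional variance is at most a multiple of the mean, and that the design density is bounded above and below. For every regression function, point and sample size, the mean squared error is at most a constant times a squared local Hellinger modulus. This bound is locally minimax for Poisson responses. We compute it throughout the boundary region. At a simple zero on the boundary the risk has order $(n\log n)^{-1}$. Under further conditions, which Poisson responses satisfy, we obtain the exact asymptotic bias and variance there.

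**Résumé.** Nous construisons un estimateur positif de la régression, qui reste défini lorsque celle-ci s'annule au bord. Nous supposons la moyenne positive et de régularité höldérienne connue, la variance majorée par un multiple de la moyenne, et la densité de la covariable comprise entre deux constantes strictement positives. Le risque quadratique est majoré, à une constante près, par le carré d'un module de Hellinger local. Cette borne est localement minimax pour des réponses de Poisson.

**Key words:** Boundary; Local quasi-likelihood; Mean squared error; Local minimax risk; Regression.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62G20; 62C20.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, where $X$ has density $f$ on $[0,\infty)$ and
$$Y=m(X)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1}$$
We wish to estimate $m(x)$, particularly when $x$ lies within one bandwidth $h$ of the end point $0$.

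In this region the Nadaraya–Watson estimator generally has bias of order $h$. The classical remedies include boundary kernels (Gasser and Müller, 1979), reflection (Schuster, 1985) and local polynomials (Cheng, Fan and Marron, 1997). Kheireddine, Sayah and Yahia (2015) adapted the method of Karunamuni and Alberts (2005) to regression. For twice continuously differentiable $f$ and $m$, their Theorem 1 gives bias of order $h^2$ and variance of order $\mathrm{Var}(Y\mid X=0)/(nh)$ at $x=ch$, $0\le c\le1$. Their estimator is non-negative when the responses are. However, its transformations use the unknown logarithmic derivatives of $f$ and $mf$ at $0$, so it requires $m(0)\ne0$.

Other work gives the minimax linear estimator at the end point (Gao, 2018), rates for degenerate designs (Gaïffas, 2005), density estimators on singular domains (Bertin and Klutchnikoff, 2026), and gains from adapting to the error law (Young, Shah and Samworth, 2026). We consider a different feature of the problem. For counts, binary outcomes and bounded non-negative responses, the variance vanishes with the mean. When $m(0)=0$, the usual leading variance term is therefore zero and no longer indicates the attainable accuracy.

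The closest results on this question concern low-intensity regions. For densities of smoothness $\beta\le2$, Patschkowski and Rohde (2016) obtained, up to logarithms, a pointwise error which in our notation is
$$(m(x)/n)^{\beta/(2\beta+1)}+n^{-\beta/(\beta+1)}. \tag{2}$$
Ray and Schmidt-Hieber (2016, 2017) reached larger $\beta$ in related models by imposing the flatness condition $|m^{(i)}|\le Cm^{1-i/\beta}$. This excludes every zero of order less than $\beta$, including the ordinary boundary behaviour $m(u)=u$ when $\beta=2$. We shall see that (2) is not the correct rate near such zeros.

Assuming known smoothness, a variance bounded by a multiple of the mean, and a design density bounded above and below, we obtain a risk bound for each individual $m\ge0$. It holds for every $\beta>0$, without flatness or logarithmic loss, and it is sharp for Poisson responses. To our knowledge this is new both at the boundary and, for $\beta>2$, in the interior. When $m(0)>0$ we recover the usual rate without the unknown transformations, and we claim no better constant in that case.

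Several ingredients come from earlier work. The Hellinger modulus is due to Donoho and Liu (1991), and we use a local version in the manner of Cai and Low (2015). For non-negative responses our fit is a constrained local quasi-likelihood fit (Fan, Heckman and Wand, 1995). Its formulation by pairwise comparisons follows the idea of $\rho$-estimation (Baraud, Birgé and Sart, 2017), and comparison at midpoints goes back at least to van de Geer (1993). The key step is Lemma 1, which approximates a non-negative Hölder function by a polynomial in *relative* error. It uses weighted Fekete points (see Saff and Totik, 1997).

Section 2 defines the estimator and states the results. Section 3 compares them with existing methods, and Section 4 contains the proofs.

## 2. Main results

Fix $\beta,L>0$ and put $k=\lceil\beta\rceil-1$. Let $\mathcal H(L)$ be the set of functions $m:[0,1]\to[0,\infty)$ such that
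$$|m^{(i)}|\le L\quad(0\le i\le k),\qquad |m^{(k)}(u)-m^{(k)}(v)|\le L|u-v|^{\beta-k}.$$
Observations with $X_i>1$ are not used. We make two assumptions.

**(A1)** $0<f_0\le f\le f_1<\infty$ on $[0,1]$.

**(A2)** $m\in\mathcal H(L)$ and, for some $p\ge2$ and $\kappa<\infty$,
$$E(\epsilon^2+|\epsilon|^p\mid X=u)\le\kappa\, m(u),\qquad 0\le u\le1.$$

The moment condition holds for every $p$ when the responses are Poisson, or bounded and non-negative. The setting of Kheireddine, Sayah and Yahia (2015) is covered with $\beta=p=2$, after restricting to a neighbourhood of $0$, rescaling $X$ and, if $m(0)<0$, changing the sign of $Y$.

Let $K$ be a measurable kernel supported in $[-1,1]$, with $0\le K\le1$ and $\inf_{|t|\le1/2}K(t)>0$. Fix $B\ge4L$. For $x\in[0,1]$ and $0<h\le1$, put
$$I_h=[x-h,x+h]\cap[0,1],\qquad K_i=K((X_i-x)/h).$$
Let $\mathcal P_h$ be the set of polynomials of degree at most $k$ that take values in $[0,B]$ on $I_h$. Define
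$$T_h(P,Q)=\sum_{X_i\in I_h}K_i\Big(Y_i-\frac{P(X_i)+Q(X_i)}2\Big)\frac{Q(X_i)-P(X_i)}{Q(X_i)+P(X_i)}, \tag{3}$$
$$\Upsilon_h(P)=\sup\{T_h(P,Q):Q\in\mathcal P_h,\ Q>0\text{ on }I_h\}.$$
The function $\Upsilon_h$ is lower semicontinuous on the compact set $\mathcal P_h$. Let $\widehat P_h$ be a measurable minimizer.

When the responses are non-negative, we take for $\widehat P_h$ a maximizer over $\mathcal P_h$ of the concave function
$$\ell_h(P)=\sum_{X_i\in I_h}K_i\{Y_i\log P(X_i)-P(X_i)\},\qquad 0\log0=0.$$
This choice does minimize $\Upsilon_h$. Indeed, $2T_h(P,Q)$ is the derivative of $\ell_h$ at $(P+Q)/2$ in the direction $Q-P$, so $\Upsilon_h\le0$ at a maximizer. Letting $Q\to P$ shows that $\Upsilon_h\ge0$ everywhere.

Let $\widehat h$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ such that
$$n^2h^{2\beta+2}\ge1+|S(h)|,\qquad S(h)=\sum_{X_i\in I_h}Y_i, \tag{4}$$
and put $\widehat h=1$ if there is none. Our estimator is
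$$\widetilde m_n(x)=\widehat P_{\widehat h}(x).$$
It is non-negative and depends only on the data, $\beta$, $B$ and $K$. To handle heavy tails we also use the median device of Nemirovsky and Yudin (1983). For $n\ge21$, let $\overline m_n(x)$ be the median of the estimators computed from 21 disjoint subsamples of size $\lfloor n/21\rfloor$.

The risk will be expressed through
$$\mathcal V_n(m)=\Big\{m_1\in\mathcal H(2L):n\int_0^1(\sqrt{m_1}-\sqrt m)^2\le1\Big\},\qquad
\omega_n(m,x)=\sup_{m_1\in\mathcal V_n(m)}|m_1(x)-m(x)|.$$
Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\beta,L,B,K,f_0,f_1,\kappa,p$.

**Theorem 1.** *Under (A1) and (A2), for all $n\ge1$, $x\in[0,1]$ and $\tau\ge1$,*
$$\Pr\{|\widetilde m_n(x)-m(x)|>\tau\,\omega_n(m,x)\}\le C\tau^{-p/10}. \tag{5}$$
*Moreover, for every $p\ge2$ and $n\ge21$,*
$$\mathrm{Bias}^2(\overline m_n(x))+\mathrm{Var}(\overline m_n(x))\le C\,\omega_n^2(m,x). \tag{6}$$
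*If $p>20$, then (6) also holds for $\widetilde m_n$, for all $n\ge1$.*

Under these assumptions, the bound has the best possible order in the neighbourhood of every $m$.

**Theorem 2.** *Assume (A1) and Poisson responses. For all $m\in\mathcal H(L)$, $x\in[0,1]$ and $n\ge1$,*
$$\inf_{\widehat m}\sup_{m_1\in\mathcal V_n(m)}E_{m_1}(\widehat m-m_1(x))^2\ \asymp\ \sup_{m_1\in\mathcal V_n(m)}E_{m_1}(\widetilde m_n(x)-m_1(x))^2\ \asymp\ \omega_n^2(m,x).$$
*The infimum is over all estimators, including those that know $f$ and $m$.*

The modulus can be computed in the whole boundary region.

**Proposition 1.** *Fix $m\in\mathcal H(L)$. Suppose that its first non-zero derivative at $0$ has order $j\in\{0,\dots,k\}$. Put $h=n^{-1/(2\beta+1-j)}$ and $q=\lceil j/2\rceil$. As $n\to\infty$, uniformly in $x=ch$, $0\le c\le1$,*
$$\omega_n(m,x)\asymp\sum_{i=0}^q a_ix^i,\qquad
a_i=\begin{cases}n^{-(j-i)/(j+1)},&2i+1<j,\\ (n\log n)^{-1/2},&2i+1=j,\\ h^{\beta-q},&i=q.\end{cases} \tag{7}$$
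*If $m^{(i)}(0)=0$ for all $i\le k$, then $\omega_n(m,x)\asymp n^{-\beta/(\beta+1)}$ uniformly in $0\le x\le n^{-1/(\beta+1)}$. The constants here may depend on $m$.*

At a simple zero we also obtain exact constants. Let $\chi$ be a fixed smooth function with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**Theorem 3.** *Assume (A1) and (A2) with $\beta>1$, $p>20$ and $Y\ge0$. Suppose that $m(0)=0<m'(0)$, that $f$ and $K$ are continuous at $0$ with $K(0)=1$, and that $\mathrm{Var}(Y\mid X=u)/u\to v\in(0,\infty)$ as $u\downarrow0$. Put*
$$\sigma_0^2=\frac{2\beta v}{(\beta-1)f(0)}.$$
*Then $\sqrt{n\log n}\;\widetilde m_n(0)$ converges in law to $\sigma_0\max(Z,0)$, where $Z\sim N(0,1)$, and*
$$\mathrm{Bias}(\widetilde m_n(0))\sim\frac{\sigma_0}{\sqrt{2\pi n\log n}},\qquad
\mathrm{Var}(\widetilde m_n(0))\sim\Big(\frac12-\frac1{2\pi}\Big)\frac{\sigma_0^2}{n\log n}. \tag{8}$$
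*For Poisson responses, put $m_a(u)=m(u)+a(n\log n)^{-1/2}\chi(n^{1/(2\beta)}u)$. Then every sequence of estimators $\widehat m_n$ satisfies*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{0\le a\le R}\ n\log n\;E_{m_a}(\widehat m_n-m_a(0))^2\ge\sigma_0^2, \tag{9}$$
*and $\widetilde m_n(0)$ attains equality.*

**Remark 1.** The rate $\sqrt{n\log n}$ arises from a logarithmically divergent Fisher information, as in the parametric location problem of Woodroofe (1972). Here only the scales between $n^{-1/2}$ and $n^{-1/(2\beta)}$ contribute, which explains the factor $2\beta/(\beta-1)$.

**Remark 2.** We have not tried to optimize the exponent $p/10$ or the number of subsamples. We do not address adaptation to $\beta$.

## 3. Comparison results

The comparisons in this section are theoretical. For $\beta=2$ and $x=ch$, Theorems 1 and 2 and Proposition 1 give the following orders.

| Behaviour at $0$ | $h$ | Order of the optimal MSE | Transformation and reflection |
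|---|---|---|---|
| $m(0)>0$ | $n^{-1/5}$ | $n^{-4/5}$ | $n^{-4/5}$, using unknown derivatives |
| $m(0)=0<m'(0)$ | $n^{-1/4}$ | $n^{-1}(c^2+1/\log n)$ | undefined |
| $m(0)=m'(0)=0$ | $n^{-1/3}$ | $n^{-4/3}$ | undefined |

**Table 1.** Local minimax risk for Poisson responses, attained by $\widetilde m_n$ in all three cases.

Ordinary kernel smoothers can miss the optimal order even with the best bandwidth. Suppose that $\mathrm{Var}(Y\mid X=u)\asymp m(u)\asymp u^j$. Consider $\sum w_iY_i$, where the weights depend on the design, sum to one, vanish outside $I_{h'}$, and are bounded in absolute value by $C/N$. Here $N$ is the number of design points in $I_{h'}$, with $h'\to0$ and $nh'\to\infty$. Nadaraya–Watson and ordinary local polynomial estimators of fixed degree have this form with probability tending to one.

The $\lfloor N/(2C)\rfloor$ leftmost points carry total absolute weight at most $1/2$. With probability tending to one, $N\asymp nh'$ and the remaining points lie at distance $\gtrsim x+h'$ from $0$. By the Cauchy–Schwarz inequality, the conditional variance is then
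$$\gtrsim (x+h')^j/(nh').$$
For $j=1$ and $x=0$, this is of order $1/n$ for every bandwidth, against our $1/(n\log n)$. For $\beta=3$, $j=2$ and $x=n^{-4/15}$, it is at least of order $n^{-19/15}$, against our $n^{-4/3}$.

The last example also shows that (2) can be wrong in either direction. The optimal error is $n^{-2/3}$ both at $x=0$ and at $x=n^{-4/15}$. Formula (2) gives $n^{-3/4}$ at the first point and $n^{-23/35}$ at the second.

## 4. Proofs

We first record some elementary facts. Let $\delta$ be a difference of two functions in $\mathcal H(2L)$. Let $J\subset[0,1]$ be an interval of length $r$, and put $G=\max_J|\delta|$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
$$r^i\max_J|\delta^{(i)}|\lesssim G+r^\beta\quad(i\le k). \tag{10}$$
Consequently, if $G\ge Cr^\beta$, then $|\delta|\ge G/2$ on a subinterval of length $\gtrsim r$. For polynomials of degree at most $k$, both statements hold without the terms $r^\beta$.

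If $y\ge0$ and $y+t\ge0$, then
$$\frac{t^2}{4(y+|t|)}\le(\sqrt{y+t}-\sqrt y)^2\le\frac{2t^2}{y+|t|}. \tag{11}$$
If $m_1\in\mathcal H(L_1)$ and $n\int(\sqrt{m_1}-\sqrt m)^2\le R$, then
$$|m_1(x)-m(x)|\le\max(1,R,L_1/L)\,\omega_n(m,x). \tag{12}$$
Indeed, $y\mapsto(\sqrt y-\sqrt m)^2$ is convex, so $(1-t)m+tm_1\in\mathcal V_n(m)$ for $t=1/\max(1,R,L_1/L)$.

Note that $h\le|I_h|\le2h$. Put
$$M(h)=\max_{I_h}m+h^\beta,\qquad F(h)=\frac{nh^{2\beta+1}}{M(h)},\qquad h_*=\max\{h\le1:F(h)\le1\}.$$
Since $F$ is continuous, $F(0+)=0$ and $F(1)\ge1/(L+1)$, we have $F(h_*)\asymp1$. By (10) and Taylor's formula, for $t\ge1$ and $th\le1$,
$$M(h)\lesssim h^{-1}\int_{I_h}m+h^\beta,\qquad M(h)\le M(th)\lesssim t^\beta M(h).$$
Hence
$$t^{\beta+1}F(h)\lesssim F(th)\le t^{2\beta+1}F(h). \tag{13}$$

Call $I_h$ *steep* if $\max_{I_h}m\ge4(k+1)L|I_h|^\beta$, and *flat* otherwise.

**Lemma 1.** *There is a non-zero $P\in\mathcal P_h$ such that, on $I_h$,*
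$$m\le2P,\qquad P\lesssim M(h),\qquad |m-P|\lesssim\frac{h^\beta}{M(h)}P. \tag{14}$$
*If $I_h$ is steep, then also $m/2\le P\le3m/2$.*

*Proof.* In the flat case $M(h)\asymp h^\beta$, and the constant $P=\max_{I_h}m+Lh^\beta$ works.

In the steep case, write $r=|I_h|$ and $A=\max_{I_h}m$. Fix $\eta>0$ and put $w=m+\eta$. Choose $u_0,\dots,u_k\in I_h$ maximizing
$$\prod_{i<j}|u_i-u_j|\Big/\prod_iw(u_i).$$
Let $\pi_i(u)=\prod_{j\ne i}(u-u_j)$. Replacing $u_i$ by $u$ cannot increase this ratio, so
$$|\pi_i(u)|\le\frac{|\pi_i(u_i)|}{w(u_i)}\,w(u),\qquad u\in I_h. \tag{15}$$

Let $P_\eta=\sum_i m(u_i)\pi_i/\pi_i(u_i)$ be the interpolating polynomial. For each $i$, and $u$ different from the nodes, Newton's formula gives
$$m(u)-P_\eta(u)=\big(m[u,(u_j)_{j\ne i}]-m[u_0,\dots,u_k]\big)\pi_i(u).$$
Both divided differences are values of $m^{(k)}/k!$ on $I_h$. Thus
$$|m-P_\eta|\le Lr^{\beta-k}|\pi_i|\le Lr^\beta\le A/2. \tag{16}$$
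In particular $\max_{I_h}|P_\eta|\ge A/2$. Since $|\pi_i|\le r^k$, some index $i$ satisfies
$$\frac{w(u_i)\,r^k}{|\pi_i(u_i)|}\ge\frac A{2(k+1)}.$$
Using this index in (15) and (16), we obtain
$$|m-P_\eta|\le\frac{2(k+1)Lr^\beta}{A}(m+\eta).$$
The polynomials $P_\eta$ are bounded, so they have a limit point $P$ as $\eta\downarrow0$. The factor on the right is at most $1/2$, and $A\asymp M(h)$. All the assertions follow. ∎

For this polynomial $P$, put
$$\phi_u(t)=\frac{t^2}{P(u)+|t|},\qquad N(g)=n\int_{I_h}K\Big(\frac{u-x}h\Big)\phi_u(g(u))\,du.$$
The function $\phi_u$ is even, convex and increasing in $|t|$. It satisfies $\phi_u(st)\le\max(s,s^2)\phi_u(t)$ for $s\ge0$. In the next two lemmas we abbreviate $F=F(h)$ and $\omega=\omega_n(m,x)$.

**Lemma 2.** *Let $g$ be a polynomial of degree at most $k$ with $P+g\ge0$ on $I_h$. Then*
$$\max_{I_h}|g|\lesssim h^\beta(1+N(g)/F),\qquad |g(x)|\lesssim(1+N(g))(F+F^{-1})\,\omega. \tag{17}$$

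*Proof.* Write $\max_{I_h}|g|=\lambda h^\beta$. We have $|g|\gtrsim\lambda h^\beta$ on a subinterval of $I_{h/2}$ of length $\gtrsim h$. Since $P\lesssim M(h)$ and $h^\beta\le M(h)$,
$$N(g)\gtrsim\frac{nh\lambda^2h^{2\beta}}{M(h)+\lambda h^\beta}\ge\frac{F\lambda^2}{1+\lambda}.$$
This proves the first bound.

Let $\chi_h(u)=\chi(4(u-x)/h)$. Suppose that $I_h$ is steep. Put $\delta=s\chi_hg$ with $s=c_0/(1+\lambda+N(g))$, where $c_0$ is a small constant. Then:

- $m+\delta\ge m-s\chi_hP\ge0$, because $P\le3m/2$ on $I_h$.
- The derivatives of $\delta$ up to order $k$ and its Hölder constant are $\lesssim s\lambda$, by the polynomial form of (10).
- $n\int(\sqrt{m+\delta}-\sqrt m)^2\lesssim sN(g)$, by (11) and $m\asymp P$.

For small $c_0$ it follows that $m+\delta\in\mathcal V_n(m)$. Hence $|g(x)|\le\omega/s$, which gives the second bound.

If $I_h$ is flat, take $\delta=sh^\beta\chi_h$ with $s=c_0/(1+F)$. Since $n\int\delta\lesssim snh^{\beta+1}\asymp sF$, we again have $m+\delta\in\mathcal V_n(m)$. Thus $h^\beta\lesssim(1+F)\omega$, and the second bound follows from the first. ∎

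**Lemma 3.** *For fixed $h$ and $s\ge1$, with probability at least $1-Cs^{-p/2}$,*
$$N(\widehat P_h-P)\lesssim F+s,\qquad |\widehat P_h(x)-m(x)|\lesssim s(F+F^{-1})^2\omega.$$

*Proof.* We discard the finitely many zeros of $P$, which almost surely contain no design point. For $g\in\mathcal P_h-P$, put
$$\psi_g=\frac g{2P+g},\qquad T(g)=T_h(P,P+g),\qquad D(g)=n\int_{I_h}Kg\psi_gf,$$
where $K$ stands for $K((u-x)/h)$. Because $g\ge-P$, the ratio $(2P+g)/(P+|g|)$ lies in $[1/2,2]$. Hence $D(g)\asymp N(g)$. Also
$$T(g)=\sum_{X_i\in I_h}K_i\{Y_i-P(X_i)-g(X_i)/2\}\psi_g(X_i).$$
By (14), $n\int_{I_h}(m-P)^2/P\lesssim F$. Since $P\psi_g^2\le g\psi_g$, the Cauchy–Schwarz inequality gives
$$ET(g)\le C\sqrt{FD(g)}-D(g)/2\le CF-D(g)/4. \tag{18}$$

We next show that, for $R\ge1$,
$$E\sup_{D(g)\le R}|T(g)-ET(g)|^p\lesssim R^{p/2}. \tag{19}$$
The relevant polynomials lie in the symmetric convex body $\{g:N(g)\le CR,\ \max_{I_h}|g|\le B\}$. Choose $g_0,\dots,g_k$ in this body maximizing the absolute determinant of their coefficients. By Cramer's rule, every element of the body is a combination of them with coefficients in $[-1,1]$. Thus $|g|\le G:=\sum_j|g_j|$, where $G\lesssim1$ and $N(G)\lesssim R$.

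The summands of $T(g)$ therefore have the envelope
$$\Gamma(u,y)=1_{I_h}(u)\,K\Big\{|y-P|\frac{2G}{P+G}+\phi_u(G)\Big\}.$$
By (A2) and (14), $E(|Y-P(X)|^b\mid X)\lesssim P(X)$ on $I_h$ for $b=2$ and $b=p$. Hence
$$nE\Gamma^b\lesssim N(G)\lesssim R,\qquad b=2,p.$$

After multiplication by $2P+g>0$, the inequality defining the subgraph of a summand is quadratic in the coefficients of $g$. The summands thus form a VC-subgraph class of index bounded in terms of $k$. For such a class with envelope $\Gamma$, the $p$th moment of the supremum of the centred sum is at most $CE(\sum_i\Gamma^2(X_i,Y_i))^{p/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Rosenthal's inequality bounds this by $C(R^{p/2}+R)$, which proves (19).

Apply (19) and Markov's inequality with $R=2^is$, $i\ge0$. Outside an event of probability $Cs^{-p/2}$, we get $|T(g)-ET(g)|\le(D(g)+s)/8$ for all $g$. With (18), this yields
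$$T(g)\le CF+s/8-D(g)/8\quad\text{for all }g.$$
Put $\widehat g=\widehat P_h-P$. Approximating $P$ by strictly positive polynomials and using the antisymmetry of (3), we find
$$-T(\widehat g)=T_h(\widehat P_h,P)\le\Upsilon_h(\widehat P_h)\le\Upsilon_h(P)\le CF+s/8.$$
Therefore $N(\widehat g)\lesssim F+s$.

Finally, apply Lemma 2 to $\widehat g$ and to $g^\circ=h^\beta P/M(h)$. By (14), $N(g^\circ)\lesssim F$ and $|m(x)-P(x)|\lesssim g^\circ(x)$. This gives the second assertion. ∎

**Lemma 4.** *For $t\ge1$, $\ \Pr\{\widehat h\notin[h_*/t,\,th_*]\}\lesssim t^{-(\beta+1)p/2}$.*

*Proof.* We may assume that $t$ is large. Put $A(h)=n^2h^{2\beta+2}$ and $\mu(h)=ES(h)$. Then
$$\mu(h)+\sqrt{A(h)}\asymp nhM(h)=A(h)/F(h),\qquad \sqrt{A(h_*)}\ge F(h_*)\gtrsim1.$$
By (A2) and Rosenthal's inequality, $E|S(h)-\mu(h)|^p\lesssim(1+\mu(h))^{p/2}$.

If $th_*<1$, take a dyadic $h\in(th_*/2,th_*]$. Then $A(h)\gtrsim t^{2\beta+2}$, and (13) gives $1+\mu(h)\le A(h)/2$. Hence (4) fails at $h$ with probability $\lesssim A(h)^{-p/2}\lesssim t^{-(\beta+1)p}$. This bounds $\Pr(\widehat h>th_*)$.

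Now let $h=h_*/t'$ be dyadic, with $t'>t$. Condition (4) requires $A(h)\ge1$. In that case (13) gives $\mu(h)\gtrsim t'^{\,\beta+1}A(h)$, and in particular $\mu(h)\ge2A(h)$. So (4) holds with probability $\lesssim\mu(h)^{-p/2}\lesssim t'^{-(\beta+1)p/2}$. Summing over these $h$ completes the proof. ∎

**Proof of Theorem 1.** There are $O(\log 2t)$ dyadic bandwidths in $[h_*/t,th_*]$. By (13), each satisfies $F+F^{-1}\lesssim t^{2\beta+1}$. Apply Lemma 3 to each of them with $s=t^{\beta+2}$, and use Lemma 4. We obtain
$$\Pr\{|\widetilde m_n(x)-m(x)|>Ct^{5\beta+4}\omega_n(m,x)\}\lesssim t^{-(\beta+1)p/2}.$$
Since $(\beta+1)/(5\beta+4)>1/5$, this proves (5). For $p>20$, integrating (5) gives (6) for $\widetilde m_n$.

For the median, (12) gives $\omega_{\lfloor n/21\rfloor}\lesssim\omega_n$. Its error can exceed $\tau\omega_n$ only if at least 11 of the 21 independent errors do. This has probability $\lesssim\tau^{-11/5}$, and integration gives (6). ∎

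The proof used only $B\ge2L$. Thus Theorem 1 also applies to functions in $\mathcal H(2L)$, with the modulus $\omega_n'$ defined by replacing $L$ with $2L$.

**Proof of Theorem 2.** Let $m_1\in\mathcal V_n(m)$ and $\Delta=|m_1(x)-m(x)|$. Let $p_0,p_1$ be the densities of the sample under $m$ and $m_1$. The Hellinger affinity of Poisson laws with means $y,y'$ is $\exp\{-(\sqrt y-\sqrt{y'})^2/2\}$. By Jensen's inequality, $\int\sqrt{p_0p_1}\ge e^{-f_1/2}$. The average of the two risks of any estimator is therefore at least
$$\frac{\Delta^2}2\int\frac{p_0p_1}{p_0+p_1}\ge\frac{\Delta^2}4\Big(\int\sqrt{p_0p_1}\Big)^2\ge\frac{e^{-f_1}}4\Delta^2.$$
Taking the supremum over $m_1$ proves the lower bound.

The triangle inequality and (12) give $\omega_n'(m_1,x)\le5\omega_n(m,x)$ for every $m_1\in\mathcal V_n(m)$. The upper bound now follows from Theorem 1. ∎

**Proof of Proposition 1.** Let $\delta=m_1-m$ with $m_1\in\mathcal V_n(m)$. By (11),
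$$n\int\frac{\delta^2}{m+|\delta|}\le4. \tag{20}$$
Together with (10) and its consequence, this shows that on any interval $J$ of length $\rho$,
$$\rho^i\max_J|\delta^{(i)}|\lesssim\rho^\beta+\Big(\frac{\max_Jm}{n\rho}\Big)^{1/2}+\frac1{n\rho},\qquad i\le k. \tag{21}$$

Suppose that the first non-zero derivative has order $j\le k$, so that $m(u)\asymp u^j$ near $0$. Put $r=n^{-1/(j+1)}$. Since $j<\beta$, the ratio $r/h$ is a negative power of $n$. Applying (21) on $[0,h]$ and on $[0,r]$ gives
$$\max_{[0,h]}|\delta^{(q)}|\lesssim h^{\beta-q},\qquad |\delta^{(i)}(0)|\lesssim r^{j-i}\quad(i<q).$$

If $2i+1=j$, the second estimate can be improved. In this case $r^{j-i}=h^{\beta-i}=n^{-1/2}$. Put $\gamma=|\delta^{(i)}(0)|$, and suppose that $\gamma\ge(n\log n)^{-1/2}$. For $r\le\rho\le\sqrt{rh}$, we have $\rho^\beta=o(\gamma\rho^i)$ and $\gamma\rho^i\lesssim\rho^j$. The Taylor polynomial of $\delta$ at $0$ has maximum modulus $\gtrsim\gamma\rho^i$ on $[\rho,2\rho]$. Hence $|\delta|\gtrsim\gamma\rho^i$ on a subinterval of length $\gtrsim\rho$, and $[\rho,2\rho]$ contributes $\gtrsim n\gamma^2$ to (20). There are $\asymp\log n$ disjoint intervals of this kind, so $\gamma\lesssim(n\log n)^{-1/2}$.

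Taylor's formula of order $q$ now proves the upper bound in (7).

For the lower bound, take $\delta_i(u)=a_iu^i\chi(u/h)\ge0$. The identity $h^\beta=r^{(j+1)/2}h^{(j-1)/2}$ gives $a_ih^i\lesssim h^\beta$. So the derivatives up to order $k$ and the Hölder constant of $\delta_i$ are bounded. For $i<q$, (11) gives
$$n\int(\sqrt{m+\delta_i}-\sqrt m)^2\lesssim n\int_0^ra_iu^i\,du+n\int_r^{2h}a_i^2u^{2i-j}\,du\lesssim1.$$
For $i=q$, the left side is $\lesssim n\int_0^{2h}a_q^2u^{2q-j}du\lesssim1$. By (12), $\omega_n(m,x)\gtrsim a_ix^i$ for each $i$.

If all derivatives up to order $k$ vanish at $0$, then $m(u)\lesssim u^\beta$. Put $h=n^{-1/(\beta+1)}$. The upper bound is (21) on $[0,h]$, and the lower bound follows from (12) with the perturbation $h^\beta\chi(u/h)$. ∎

**Proof of Theorem 3.** Here $x=0$ and $h_*\asymp n^{-1/(2\beta)}$. Put
$$b=m'(0),\qquad \eta=(n\log n)^{-1/2},\qquad u_n=n^{-1/2}(\log n)^{-1/4},\qquad \mathcal J=\frac{(\beta-1)f(0)}{2\beta b}.$$
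First take a deterministic $h\asymp h_*$. The window is steep for large $n$, and Lemma 1 gives $P=m(1+O(h^{\beta-1}))$. In particular $P(0)=0$.

Write $\widehat P_h=\widehat a\eta+\widehat Q$ with $\widehat Q(0)=0$. Lemmas 2 and 3 and Proposition 1 give $\widehat a=O_P(1)$ and $\max_{I_h}|\widehat Q-P|=O_P(h^\beta)$. The polynomial $\widehat Q-P$ vanishes at $0$, so
$$\widehat Q=m\,(1+O_P(h^{\beta-1}))\quad\text{uniformly on }(0,h].$$
For each fixed $R$, with probability tending to one, $\widehat Q+a\eta\in\mathcal P_h$ for all $0\le a\le R$. Uniformly in these $a$,
$$\ell_h(\widehat Q+a\eta)-\ell_h(\widehat Q)=\sum_{X_i\le h}K_i\Big\{Y_i\log\Big(1+\frac{a\eta}{m(X_i)}\Big)-a\eta\Big\}+o_P(1). \tag{22}$$
Indeed, the error is $O_P(h^{\beta-1}\eta)\sum_{X_i\le h}Y_i/m(X_i)=O_P(nh^\beta\eta)=o_P(1)$.

The terms with $X_i\le u_n$ contribute $O_P(nu_n\eta)=o_P(1)$. For the others, $\eta/m(X_i)\lesssim(\log n)^{-1/4}$. Expanding the logarithm turns (22) into
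$$aZ_n-\tfrac12a^2W_n(1+o(1))+o_P(1),$$
where
$$Z_n=\eta\sum_{u_n<X_i\le h}\frac{K_i\epsilon_i}{m(X_i)},\qquad W_n=\eta^2\sum_{u_n<X_i\le h}\frac{K_iY_i}{m^2(X_i)}.$$

Since $\log(h/u_n)\sim\frac{\beta-1}{2\beta}\log n$, we have $EW_n\to\mathcal J$ and $\mathrm{Var}(Z_n)\to\mathcal J^2\sigma_0^2$. Moreover,
$$\mathrm{Var}(W_n)\lesssim n\eta^4u_n^{-2}\to0.$$
The sum of the $p$th absolute moments of the terms of $Z_n$ is $\lesssim n\eta^pu_n^{2-p}\to0$. Thus $W_n\to\mathcal J$ in probability, and Lyapunov's theorem gives $Z_n/\mathcal J\to N(0,\sigma_0^2)$ in law. Maximizing over $a\ge0$ yields
$$\widehat a=\max(Z_n/\mathcal J,0)+o_P(1). \tag{23}$$

Replacing $K_i$ by $1$ and $h$ by $h_*$ changes $Z_n$ by a centred variable whose variance tends to zero. So (23) holds with the same $Z_n$ for all $h\asymp h_*$. By Lemma 4, $\widehat h$ lies in a deterministic set of boundedly many such bandwidths with probability arbitrarily close to one. Hence (23) also holds at $\widehat h$, which proves the limit law. By (5) with $p>20$ and Proposition 1, $(\widetilde m_n(0)/\eta)^2$ is uniformly integrable. This gives (8).

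For Poisson responses, $v=b$ and $\sigma_0^2=1/\mathcal J$. The log-likelihood ratio of $m_a$ to $m$ is the sum in (22), with $K_i$ removed and $a$ replaced by $a\chi(n^{1/(2\beta)}X_i)$, taken over $X_i\le2n^{-1/(2\beta)}$. The same calculation shows that it equals $aZ_n-a^2\mathcal J/2+o_P(1)$, uniformly for bounded $a$. The limit experiment is therefore $N(a,\sigma_0^2)$, $a\ge0$, whose minimax quadratic risk is $\sigma_0^2$. The asymptotic minimax theorem gives (9) (van der Vaart, 1998, Chapters 8 and 9).

Finally, let $a_n\to a$. By (23) and Le Cam's third lemma, $\widetilde m_n(0)/\eta$ converges in law under $m_{a_n}$ to $\max(a+\sigma_0Z,0)$. For large $n$, we have $m_{a_n}\in\mathcal H(2L)$ and $n\int(\sqrt{m_{a_n}}-\sqrt m)^2=O(1)$. Thus $\omega_n'(m_{a_n},0)=O(\eta)$ by (12), and (5) again gives uniform integrability. The normalized risk converges to
$$E\{\max(a+\sigma_0Z,0)-a\}^2\le\sigma_0^2.$$
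Since the sequence $a_n$ was arbitrary, $\widetilde m_n(0)$ attains equality in (9). ∎
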